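# ZONAL TRANSLATION NETWORKS WITH SPARSE SPECTRUM ON SPHERES OF DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le p<\infty$, the zonal translates of an activation $\phi$ span $L^p(S^q)$ only if no Legendre coefficient of $\phi$ vanishes. It is shown, by means of a Besicovitch type family of great circles, that for $q\ge2$, $0<p<1$ and integrable $\phi$ they span $L^p(S^q)$ if and only if neither the even nor the odd part of $\phi$ is a polynomial. For $1\le p<2$ and such $\phi$ in $L^p$, every $f\in L^p(S^q)$ becomes a limit of networks after a change on a set of measure at most $\varepsilon$ times that of $\{f\ne0\}$. The change has norm $O(\varepsilon^{1/p-1})\|f\|_p$. This order is best possible in general, and for $2\le p<\infty$ the assertion fails for some $\phi$, whatever the dependence on $\varepsilon$.

*2020 Mathematics Subject Classification*: 41A30, 42C10, 42A55.

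*Key words and phrases*: Spherical harmonics, Zonal translation networks, Lacunary series, Besicovitch sets, Correction theorems.

## 1. Introduction

A basic question about a network is which activation functions make it dense. For Euclidean networks with free weights and thresholds, H. N. Mhaskar and C. A. Micchelli (see [1]) and M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken (see [2]) found that, under mild regularity conditions, only the polynomials have to be excluded. On the sphere the known answer is much more restrictive.

Let $S^q$ be the unit sphere of $\mathbb R^{q+1}$ and $\mu$ its surface measure, normalized by $\mu(S^q)=1$. For $0<p<\infty$ put $\|f\|_p=(\int|f|^pd\mu)^{1/p}$, and let $L^p_{W_q}$ be the Lebesgue space on $[-1,1]$ with weight $W_q(t)=(1-t^2)^{q/2-1}$. The zonal translation networks generated by $\phi\in L^1_{W_q}$ form the space
$$\mathcal N_\phi=\operatorname{span}\{\phi(x\cdot y):y\in S^q\}.$$
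X. Sun and E. W. Cheney (see [3]) proved, for continuous $\phi$, that $\mathcal N_\phi$ is dense in $C(S^q)$ exactly when the Legendre coefficients of $\phi$ satisfy
$$\hat\phi(l)\ne0,\qquad l=0,1,2,\dots.\tag{1.1}$$
The criterion is the same in $L^p(S^q)$, $1\le p<\infty$. Degrees of approximation were obtained by H. N. Mhaskar, F. J. Narcowich and J. D. Ward in [4]. Under (1.1), B. H. Sheng, J. L. Wang and S. P. Zhou (see [5]) turned the de la Vallée Poussin means into linear network operators and estimated their error for $1\le p\le\infty$. Their construction divides by $\hat\phi(l)$, as do the recent sharp results in [6]. We ask how far (1.1) can be weakened if one allows $p<1$, or gives up a set of small measure.

On the circle, questions of this kind have a long history. Proper subsystems of the trigonometric system can span $L^p$ when $p<1$; the closed spans of such subsystems were studied by K. de Leeuw [7], J. H. Shapiro [8] and A. B. Aleksandrov [9]. For correction on small sets with restrictions on the spectrum, see S. V. Kislyakov [10]. G. Kozma and A. Olevskiĭ (see [11]) represented all measurable functions by almost everywhere convergent series whose spectra are nearly Hadamard lacunary. Hadamard lacunarity itself is impossible there, and the arithmetic of the spectrum creates further obstructions.

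We shall see that for $q\ge2$ only parity matters. Call $\phi\in L^1_{W_q}$ *admissible* if neither $\phi(t)+\phi(-t)$ nor $\phi(t)-\phi(-t)$ agrees almost everywhere with a polynomial. The nonzero coefficients of such a function may be as sparse as we please. For $q\ge2$ we prove the following.

- For $0<p<1$, admissibility is necessary and sufficient for the density of $\mathcal N_\phi$ in $L^p(S^q)$. It is also necessary and sufficient for uniform density on suitable compact sets of almost full measure (Theorem 4.2).
- For $0<p<1$, an even (odd) $f\in L^p(S^q)$ can be approximated with an error decaying geometrically in $m$ by $m$ harmonics, whose degrees are selected from any given infinite set of even (odd) integers. Faster than geometric decay is in general impossible (Theorem 4.1).
- For $1\le p<2$ and admissible $\phi\in L^p_{W_q}$, every $f\in L^p(S^q)$ can be corrected to an $L^p$ limit $g$ of networks with
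$$\mu\{f\ne g\}\le\varepsilon\mu\{f\ne0\},\qquad\|f-g\|_p\le4\varepsilon^{1/p-1}\|f\|_p.$$
The order in $\varepsilon$ is sharp if $\hat\phi(0)=0$. For $2\le p<\infty$ no bound of this form holds if the gaps between the indices of the nonzero coefficients tend to infinity (Theorems 5.2 and 5.3).

These results give no bound on the number of translates used.

The main step is Lemma 3.4. It rests on the fact that, in $L^p$ with $p<2$, the standard deviation of a Gaussian harmonic of one large degree can imitate any nonnegative even function. Several known ideas enter the proofs. Superpositions of highest weight harmonics were used by D. Jakobson and S. Zelditch [12] to describe weak limits of eigenfunctions. Tubes which are disjoint in one region and compressed in another come from C. Fefferman [13], and our binary description of them is a variant of U. Keich's [14]. Repeated reduction of an $L^p$ error, $p<1$, by a fixed factor is familiar from Riesz products and from Aleksandrov's construction of inner functions [15].

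From now on $q\ge2$ unless the contrary is stated, and all functions are real valued. We write $\mathbf E$ for expectation, and $Z,Z_1,Z_2,\dots$ for independent standard normal variables.

## 2. Some Preliminaries on Spherical Harmonics

The standard facts below can be found in [16]. Write $x=(x_0,\dots,x_q)$, $e=(1,0,\dots,0)$, and
$$D_\delta=\{x\in S^q:\operatorname{dist}(x,\{e,-e\})<\delta\},$$
where the distance is geodesic. Let $H_l^q$ be the space of spherical harmonics of degree $l$. Its elements have the parity of $l$, and the Laplace–Beltrami operator $\Delta$ acts on them as multiplication by $-l(l+q-1)$. Put $\Pi_n^q=\bigoplus_{l\le n}H_l^q$. For a set $\Lambda$ of nonnegative integers, $\Pi_\Lambda$ is the linear span of the spaces $H_l^q$, $l\in\Lambda$, and $L^p_\Lambda$ is its closure in $L^p(S^q)$.

Let $p_l^{q+1}$ be the orthogonal polynomials for $W_q$ with $p_l^{q+1}(1)=1$, and let $\phi\sim\sum\hat\phi(l)p_l^{q+1}$. The Funk–Hecke formula reads
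$$\int_{S^q}\phi(x\cdot y)Y(y)\,d\mu(y)=\frac{\hat\phi(l)}{\dim H_l^q}Y(x),\qquad Y\in H_l^q.\tag{2.1}$$
We call $\Lambda_\phi=\{l:\hat\phi(l)\ne0\}$ the spectrum of $\phi$. A function in $L^1_{W_q}$ is determined by its coefficients. Hence $\phi$ is admissible if and only if $\Lambda_\phi$ contains infinitely many even and infinitely many odd integers.

The de la Vallée Poussin means $V_N:L^1(S^q)\to\Pi_N^q$ are bounded operators which multiply each harmonic component of a function by a scalar. For $1\le p\le\infty$ they satisfy (see [17] and [5, Lemma 2.2])
$$\|V_Nf-f\|_p\le\frac C{N+1}\sum_{k=0}^{[\sqrt N]}(k+1)E_k(f)_p,\qquad E_k(f)_p=\inf_{P\in\Pi_k^q}\|f-P\|_p.\tag{2.2}$$

**Lemma 2.1.** *If $1\le p<\infty$ and $\phi\in L^p_{W_q}$, then the closure of $\mathcal N_\phi$ in $L^p(S^q)$ is $L^p_{\Lambda_\phi}$.*

*Proof.* The translate $\phi_y(x)=\phi(x\cdot y)$ depends continuously on $y$ as an element of $L^p(S^q)$. So the integral (2.1) is an $L^p$ limit of Riemann sums, and the closure contains $H_l^q$ for $l\in\Lambda_\phi$. Conversely, $V_N\phi_y\in\Pi_{\Lambda_\phi}$ and $V_N\phi_y\to\phi_y$ in $L^p$. ∎

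**Lemma 2.2.** *If $0<p<1$ and $P\in\Pi_n^q$, then*
$$\|\Delta P\|_p^p\le\frac{q(q+1)}2\,n^{2p}\|P\|_p^p.$$

*Proof.* V. V. Arestov [18] proved that $\int_0^{2\pi}|T'|^p\le n^p\int_0^{2\pi}|T|^p$ for every trigonometric polynomial $T$ of degree at most $n$ and every $p>0$. Let $U_\theta$ be the rotation through $\theta$ in the $(x_i,x_j)$ plane, and $D_{ij}$ its generator. Apply Arestov's inequality to $T(\theta)=P(U_\theta x)$ and integrate in $x$. This gives $\|D_{ij}P\|_p\le n\|P\|_p$. The lemma follows because $D_{ij}$ preserves $\Pi_n^q$, $\Delta=\sum_{i<j}D_{ij}^2$, and $\|\cdot\|_p^p$ is subadditive. ∎

**Lemma 2.3.** *Let $\Lambda=\{l_1<l_2<\cdots\}$ with $l_{k+1}-l_k\to\infty$. There are numbers $\gamma(\delta)$, tending to $0$ as $\delta\to0$, such that*
$$\int_{D_\delta}g^2d\mu\le\gamma(\delta)\|g\|_2^2,\qquad g\in L^2_\Lambda.$$

*Proof.* An orthonormal basis of $H_l^q$ is formed by the functions
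$$p_k^{(\alpha,\alpha)}(x_0)\,Q(x_1,\dots,x_q),\qquad k+m=l,\quad\alpha=m+\tfrac q2-1.$$
Here $p_k=p_k^{(\alpha,\alpha)}$ are the orthonormal Jacobi polynomials, and $Q$ runs through a suitably normalized orthogonal basis of the homogeneous harmonic polynomials of degree $m$ in $q$ variables. In the recurrence $tp_k=a_kp_{k+1}+a_{k-1}p_{k-1}$ one has
$$a_k^2=\frac{(k+1)(k+2\alpha+1)}{(2k+2\alpha+1)(2k+2\alpha+3)}\le\frac{(l+q/2)^2}{(2l+q-1)(2l+q+1)}.$$
Thus multiplication by $x_0$ equals $J+J^*$, where $J$ maps $H_l^q$ into $H_{l+1}^q$ with norm at most $\frac12+o(1)$ as $l\to\infty$.

Fix $d\ge1$ and put $\beta_d=4^{-d}\binom{2d}d$. In the expansion of $(J+J^*)^{2d}$, exactly $\binom{2d}d$ products preserve the degree. Hence there is $N$ such that
$$\int x_0^{2d}Y^2d\mu\le2\beta_d\|Y\|_2^2,\qquad Y\in H_l^q,\ l>N.$$
Enlarge $N$ so that distinct elements of $\Lambda$ beyond $N$ differ by more than $2d$. Harmonics of two such degrees are orthogonal with respect to $x_0^{2d}d\mu$.

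For $g\in\Pi_\Lambda$ write $g=g'+g''$, where $g'$ is the projection on $\Pi_N^q$. Then $\|g'\|_\infty^2\le C_N\|g\|_2^2$ and $\int x_0^{2d}(g'')^2d\mu\le2\beta_d\|g\|_2^2$. For small $\delta$ we have $x_0^{2d}\ge\frac12$ on $D_\delta$, so
$$\int_{D_\delta}g^2d\mu\le\big(2C_N\mu(D_\delta)+8\beta_d\big)\|g\|_2^2.$$
This extends to $L^2_\Lambda$ by continuity. Let $\delta\to0$ and then $d\to\infty$. ∎

## 3. Sums of Squares of Harmonics of One Degree

In this section we show that the size of a harmonic of large degree can be prescribed almost at will in $L^p$, $p<2$. Let $\mathcal S_l$ be the set of finite sums $\sum Y_i^2$ with $Y_i\in H_l^q$. This is a rotation invariant convex cone in $\Pi_{2l}^q$. It is closed, being generated by the convex hull of the compact set $\{Y^2:Y\in H_l^q,\ \|Y\|_2=1\}$, all of whose elements have integral $1$.

Let $\mathcal K$ be the set of nonnegative $F\in L^1(S^q)$ for which $F\,d\mu$ is a superposition of great circles. By this we mean that there is a finite positive Borel measure $\nu$ on the orthonormal pairs $(u,v)$ in $\mathbb R^{q+1}$ such that
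$$\int\varphi F\,d\mu=\int\frac1{2\pi}\int_0^{2\pi}\varphi(u\cos\theta+v\sin\theta)\,d\theta\,d\nu(u,v),\qquad\varphi\in C(S^q).$$
This too is a rotation invariant convex cone.

**Lemma 3.1.** *For every $F\in\mathcal K$, $\inf_{G\in\mathcal S_l}\|F-G\|_1\to0$ as $l\to\infty$.*

*Proof.* The real and imaginary parts of $(x\cdot u+ix\cdot v)^l$ lie in $H_l^q$. Therefore
$$B_{l,u,v}(x)=c_l\big((x\cdot u)^2+(x\cdot v)^2\big)^l$$
belongs to $\mathcal S_l$, where $c_l$ is chosen to make the integral equal to $1$. The measures $B_{l,u,v}\,d\mu$ are invariant under rotations of the plane of $u,v$ and concentrate on its unit circle. They therefore converge weakly to normalized arc length on that circle. It follows that $G_l=\int B_{l,u,v}\,d\nu$ lies in $\mathcal S_l$, and that $G_l\,d\mu\to F\,d\mu$ weakly.

For a continuous probability density $\omega$ on $SO(q+1)$, put $T_\omega F(x)=\int\omega(U)F(U^{-1}x)\,dU$. This operator preserves $\mathcal S_l$. It is an integral operator on $S^q$ with the continuous kernel
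$$(U_1e,U_2e)\mapsto\int\omega(U_1UU_2^{-1})\,dU,$$
where the last integral is over the stabilizer of $e$, with normalized Haar measure. Hence $T_\omega G_l\to T_\omega F$ pointwise and boundedly, and so in $L^1$. Finally, $\|T_\omega F-F\|_1$ is arbitrarily small when $\omega$ is supported close enough to the identity. ∎

**Lemma 3.2.** *For every $\delta>0$ there are constants $c,C>0$ and functions $F_n\in\mathcal K$, $n\ge1$, such that*
$$\int F_n\,d\mu=1,\qquad\int_{D_\delta\cap\{F_n\le C\}}F_n\,d\mu\ge c,\qquad\lim_{n\to\infty}\mu\big(\{F_n>0\}\setminus D_\delta\big)=0.$$

*Proof.* For $(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{q-2}$ put
$$\Theta(s,y,z)=\frac{(1,\eta s,\eta y,\eta z)}{|(1,\eta s,\eta y,\eta z)|};$$
the variable $z$ is absent if $q=2$. Choose $\eta>0$ so small that $\Theta([-2,2]^q)\subset D_\delta$. The map $\Theta$ is a diffeomorphism onto the hemisphere $x_0>0$, has bounded Jacobian, and takes lines to halves of great circles.

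Let $\epsilon_1,\epsilon_2,\dots$ be independent and uniform on $\{0,1\}$, and let $\zeta$ be independent of them and uniform on $[0,1]^{q-2}$. Put
$$\tau_j=-1+\frac{2\min(j,n)}n\quad(j\ge0),\qquad b_j(s)=1-s\tau_j,\qquad X(s)=\sum_{j\ge1}\epsilon_j2^{-j}b_j(s).$$
Then $s\mapsto(s,X(s),\zeta)$ is a random line, whose coefficients lie in a compact set independent of $n$. Let $\lambda_n$ be the expectation of normalized arc length on the corresponding great circle. It is an even probability measure with no mass on $\{x_0=0\}$.

Since $b_j(s)=1-s$ for $j\ge n$, the law of $X(s)$ for $s\ne1$ is the average of the uniform distributions on $2^n$ intervals of length $2^{-n}|1-s|$. Denote its density by $\pi_n(s,y)$. The derivative of spherical arc length with respect to $s$ is positive, and is jointly continuous in $s$ and the coefficients of the line. So on each slab $|s|\le R$, the pullback of $\lambda_n$ under $\Theta$ lies between two positive multiples of
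$$\pi_n(s,y)\mathbf 1_{[0,1]^{q-2}}(z)\,ds\,dy\,dz,$$
with factors independent of $n$. In particular $d\lambda_n=F_n\,d\mu$, where $F_n\in\mathcal K$ and $\int F_n\,d\mu=1$.

If $|s|\le1$, then $0\le X(s)\le2$. The part of $\lambda_n$ corresponding to these $s$ is therefore carried by $D_\delta$.

If $0\le s\le\frac12$, the numbers $b_j(s)$ are positive and nonincreasing in $j$, so that
$$2^{-j}b_j(s)\ge\sum_{i>j}2^{-i}b_i(s).$$
The $2^n$ intervals then have disjoint interiors, and $\pi_n(s,y)\le(1-s)^{-1}\le2$ almost everywhere. Hence, on $\Theta([0,\frac12]\times[0,2]\times[0,1]^{q-2})$, the function $F_n$ is at most $C$ and has integral at least $c$, with $c,C>0$ independent of $n$.

If $|s|>1$, choose $k\in\{0,\dots,n\}$ with $|\tau_k-1/s|\le1/n$. Then $|b_{k+i}(s)|\le|s|(2i+1)/n$ for $i\ge1$, and
$$\sum_{j>k}2^{-j}|b_j(s)|\le\frac{2^{-k}|s|}n\sum_{i\ge1}\frac{2i+1}{2^i}=\frac{5\cdot2^{-k}|s|}n.$$
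For each of the $2^k$ choices of $\epsilon_1,\dots,\epsilon_k$, the value $X(s)$ lies in an interval of this length. Thus $\{y:\pi_n(s,y)>0\}$ has length at most $5|s|/n$. Consequently, for every $R>1$,
$$\mu\big(\{F_n>0\}\setminus D_\delta\big)\le O(R^2/n)+2\mu\big(\Theta\{|s|>R\}\big).$$
Let $n\to\infty$ and then $R\to\infty$. ∎

**Lemma 3.3.** *Let $0<t<1$. Every nonnegative even $h\in L^t(S^q)$ is an $L^t$ limit of elements of $\mathcal K$.*

*Proof.* We may suppose that $h$ is continuous and $0\le h\le1$. Given $\varepsilon>0$, choose $\delta$ so that $|h(x)-h(y)|\le\varepsilon$ when $\operatorname{dist}(x,y)<\delta$. Take $c,C,F_n$ from Lemma 3.2.

We first split $F_n$ according to its size, in the manner of Kadec and Pełczyński [19]. Let $J\ge\max(2,C)$ be an integer, and put $A_0=J$, $A_{i+1}=A_i^3$. Choose $F=F_n$ with $\mu(\{F>0\}\setminus D_\delta)\le1/A_J$. For at least one $A\in\{A_0,\dots,A_{J-1}\}$, the integral of $F$ over $\{A<F\le A^3\}$ is at most $1/J$. Write $F=F^{(1)}+F^{(2)}+F^{(3)}$, where
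$$F^{(1)}=F\mathbf 1_{D_\delta\cap\{F\le A\}},\qquad F^{(2)}=F\mathbf 1_{D_\delta\cap\{A<F\le A^3\}}.$$
Then
$$m:=\|F^{(1)}\|_1\ge c,\qquad\|F^{(2)}\|_1\le1/J,\qquad\|F^{(3)}\|_1\le1,\qquad\mu\{F^{(3)}\ne0\}\le2A^{-3}.$$

Put $k=A^2$, take independent Haar distributed rotations $U_1,\dots,U_k$, and define
$$TG(x)=\frac1{km}\sum_{j=1}^kh(U_je)\,G(U_j^{-1}x).$$
For every choice of the rotations, $TF\in\mathcal K$. If $F^{(1)}(U^{-1}x)\ne0$, then $x$ is within $\delta$ of $Ue$ or $-Ue$, and so $|h(Ue)-h(x)|\le\varepsilon$. Hence, for every $x$,
$$|\mathbf E\,TF^{(1)}(x)-h(x)|\le\varepsilon,\qquad\operatorname{Var}TF^{(1)}(x)\le\frac{\|F^{(1)}\|_2^2}{km^2}\le\frac A{km}\le\frac1{cJ}.$$
We can therefore fix the rotations so that $\|TF^{(1)}-h\|_1\le\varepsilon+(cJ)^{-1/2}$.

Further, $\|TF^{(2)}\|_1\le(cJ)^{-1}$ and $\|TF^{(3)}\|_1\le c^{-1}$, and $TF^{(3)}$ vanishes outside a set of measure $2kA^{-3}\le2/J$. Hölder's inequality gives
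$$\|TF-h\|_t^t\le\big(\varepsilon+(cJ)^{-1/2}+(cJ)^{-1}\big)^t+c^{-t}(2/J)^{1-t}.$$
The right side tends to $\varepsilon^t$ as $J\to\infty$. ∎

**Lemma 3.4.** *Let $0<p<2$, and let $h\in L^p(S^q)$ be nonnegative and even. Let $\Psi(x,\xi)\ge0$ be measurable in $x\in S^q$ and Lipschitz in $\xi\in\mathbb R$, uniformly in $x$, with $\Psi(\cdot,0)\in L^p(S^q)$. Then*
$$\limsup_{l\to\infty}\ \inf_{Y\in H_l^q}\int\Psi(x,Y(x))^pd\mu(x)\le\int\mathbf E\,\Psi(x,h(x)Z)^pd\mu(x).\tag{3.1}$$

*Proof.* Apply Lemma 3.3 to $h^2$ with $t=p/2$, and then Lemma 3.1. We obtain $\sigma_l\ge0$ with $\sigma_l^2=\sum_iY_{l,i}^2\in\mathcal S_l$ and $\|\sigma_l^2-h^2\|_{p/2}\to0$. Since $|\sigma_l-h|^2\le|\sigma_l^2-h^2|$, we have $\|\sigma_l-h\|_p\to0$.

At each point $x$, the random harmonic $\mathcal Y_l=\sum_iZ_iY_{l,i}\in H_l^q$ has the law of $\sigma_l(x)Z$. The infimum in (3.1) is thus at most
$$\mathbf E\int\Psi(x,\mathcal Y_l(x))^pd\mu=\int\mathbf E\,\Psi(x,\sigma_l(x)Z)^pd\mu.$$
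By the Lipschitz condition, $\Psi(x,\sigma_lZ)\to\Psi(x,hZ)$ in $L^p$ of the product measure. This proves (3.1). ∎

**Remark 3.5.** Let $\Omega=-\Omega$ have positive measure, let $0<p<2$, and take $h=\mathbf 1_\Omega$ in the last proof. Then $\mathbf E\int_{\Omega^c}|\mathcal Y_l|^pd\mu=o(\mathbf E\|\mathcal Y_l\|_p^p)$. So there are $Y_l\in H_l^q$ with
$$\|Y_l\|_p=1,\qquad\int_{\Omega^c}|Y_l|^pd\mu\to0.$$
X. Wang, X. Xu and C. Zhang [20] conjectured that, for $1\le p<2q/(q-1)$, the sets controlling the $L^p$ norms of spherical harmonics are characterized by a tubular geometric control condition. For small $\delta$, the complement of $D_\delta$ fills at least half of every tube about every great circle. The choice $\Omega=D_\delta$ shows that filling a fixed proportion of all such tubes is not sufficient when $p<2$.

## 4. Construction of the Approximants for $0<p<1$

For $0<p<1$ put
$$\rho_p=\inf_{a>0}\big(\mathbf E|1-aZ|^p\big)^{1/p}.$$
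The expansion $|1-z|^p=1-pz-\frac12p(1-p)z^2+O(|z|^3)$ holds uniformly on $\mathbb R$. Therefore $\mathbf E|1-aZ|^p=1-\frac12p(1-p)a^2+O(a^3)$, and $\rho_p<1$.

**Theorem 4.1.** *Let $q\ge2$, $0<p<1$ and $\rho_p<\rho<1$. Let $\Lambda$ be an infinite set of even (odd) nonnegative integers, and $f$ an even (odd) finite measurable function on $S^q$. Then there are $l_1<l_2<\cdots$ in $\Lambda$ and $Y_j\in H_{l_j}^q$ such that $\sum Y_j$ converges absolutely to $f$ almost everywhere. If $f\in L^p(S^q)$, they can be chosen so that also*
$$\Big\|f-\sum_{j=1}^mY_j\Big\|_p\le\rho^m\|f\|_p,\qquad m\ge1.\tag{4.1}$$
*On the other hand, any $m$ spherical harmonics $Y_1,\dots,Y_m$ of positive degrees satisfy*
$$\Big\|1-\sum_{j=1}^mY_j\Big\|_p\ge\Big(1+\frac{q(q+1)}2\Big)^{-m/p}.\tag{4.2}$$

*Proof.* Put $w=1$ if $f\in L^p(S^q)$, and $w=(1+|f|)^{-1}$ otherwise. Fix $a>0$ with $\mathbf E|1-aZ|^p<\rho^p$. Suppose that $r$ has the parity of $f$ and $0<\|wr\|_p<\infty$. Apply Lemma 3.4 with
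$$\Psi(x,\xi)=w(x)|r(x)-\xi|,\qquad h=a|r|\mathbf 1_{\{|r|\le M\}}.$$
By the symmetry of $Z$, the right side of (3.1) equals
$$\mathbf E|1-aZ|^p\int_{|r|\le M}|wr|^pd\mu+\int_{|r|>M}|wr|^pd\mu.$$
This is less than $\rho^p\|wr\|_p^p$ if $M$ is large. Hence, for every sufficiently large $l$, there is $Y\in H_l^q$ with $\|w(r-Y)\|_p\le\rho\|wr\|_p$. If $l\in\Lambda$, then $r-Y$ again has the parity of $f$. If $r=0$, we take $Y=0$.

Starting from $r_0=f$, we obtain $l_1<l_2<\cdots$ in $\Lambda$ and remainders $r_m=r_{m-1}-Y_m$ with $\|wr_m\|_p\le\rho^m\|wf\|_p$. For $w=1$ this is (4.1). In both cases $\sum_m|wr_m|^p$ is integrable. Thus $\sum|r_m|<\infty$ almost everywhere, and $\sum Y_j$ converges absolutely to $f$ almost everywhere.

For (4.2), combine harmonics of equal degree, so that we may assume $0<l_1<\dots<l_m=n$. Let $P=1-\sum Y_j$ and
$$\widetilde P=P+\frac{\Delta P}{n(n+q-1)}.$$
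Then $\widetilde P=1-\sum_{j<m}c_jY_j$ for certain scalars $c_j$, and Lemma 2.2 gives
$$\|\widetilde P\|_p^p\le\Big(1+\frac{q(q+1)}2\Big)\|P\|_p^p.$$
After $m$ such steps only the constant $1$ remains, and (4.2) follows. ∎

In the next theorem $\phi$ is regarded as an everywhere finite Borel function.

**Theorem 4.2.** *Let $q\ge2$, $0<p<1$ and $\phi\in L^1_{W_q}$. The following are equivalent.*

(i) *$\phi$ is admissible.*

(ii) *$\mathcal N_\phi$ is dense in $L^p(S^q)$.*

(iii) *Every finite measurable function on $S^q$ is a limit in measure of elements of $\mathcal N_\phi$.*

(iv) *For every $\varepsilon>0$ there is a compact $K\subset S^q$ with $\mu(K)>1-\varepsilon$ such that every $f\in C(S^q)$ is a uniform limit on $K$ of elements of $\mathcal N_\phi$.*

*Proof.* Assume (i). Since $\|\cdot\|_p\le\|\cdot\|_1$, Lemma 2.1 shows that the $L^p$ closure of $\mathcal N_\phi$ contains $\Pi_{\Lambda_\phi}$. Theorem 4.1, applied to the even and odd parts of $f\in L^p(S^q)$, now gives (ii). Each of (ii) and (iv) implies (iii), because continuous functions are dense in measure.

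Assume (iii), and let $f_1,f_2,\dots$ be dense in $C(S^q)$. Each $f_i$ is an almost everywhere limit of networks. By Egorov's theorem, the convergence is uniform on a compact set $K_i$ with $\mu(K_i)>1-2^{-i}\varepsilon$. The set $K=\bigcap K_i$ satisfies (iv).

Finally, suppose that the even part of $\phi$ is a polynomial. Then the even parts of all networks lie in one space $\Pi_n^q$. Taking the even part is continuous for convergence in measure, and finite dimensional spaces are closed for it. So (iii) fails. The odd part is treated in the same way. ∎

Off a small set, the main term of the estimate in [5] can now be attained by linear operators without (1.1).

**Corollary 4.3.** *Let $q\ge2$, let $\phi\in L^1_{W_q}$ be admissible, and let $\varepsilon>0$. There are a compact set $K$ with $\mu(K)>1-\varepsilon$ and finite rank linear operators $\mathcal M_N:L^1(S^q)\to\mathcal N_\phi$ such that, for all $1\le p\le\infty$ and $f\in L^p(S^q)$,*
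$$\|\mathcal M_Nf-f\|_{L^p(K)}\le\frac C{N+1}\sum_{k=0}^{[\sqrt N]}(k+1)E_k(f)_p+2^{-N}\|f\|_1.$$

*Proof.* Take $K$ from Theorem 4.2(iv). Write $V_Nf=\sum_ic_i(f)P_i$, where $\{P_i\}$ is a basis of $\Pi_N^q$ and the $c_i$ are bounded functionals on $L^1(S^q)$. Choose $g_i\in\mathcal N_\phi$ with $\sum_i\|c_i\|\sup_K|P_i-g_i|\le2^{-N}$. Put $\mathcal M_Nf=\sum_ic_i(f)g_i$ and use (2.2). ∎

**Remark 4.4.** Neither $p<1$ nor $q\ge2$ can be dropped from Theorem 4.2. The function
$$\phi_*=\sum_{k\ge1}2^{-k}p_{4^k+k}^{q+1}$$
is continuous and admissible. All its networks have mean zero, so they are not dense in $L^p(S^q)$ for any $p\ge1$.

For $q=1$ these networks are Hadamard lacunary trigonometric series, and hence satisfy $\|g\|_4\le C\|g\|_2$ (see [21, Chapter V]). By the Paley–Zygmund inequality, a sequence of them which converges in measure converges in $L^2$. Its limit has mean zero, so (ii)–(iv) all fail.

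## 5. Correction on Small Sets for $p\ge1$

For $p\ge1$ the error cannot in general be made small, but for $p<2$ it can be moved onto a small set. To do this we use Lemma 3.4 to imitate a martingale with two absorbing barriers.

**Lemma 5.1.** *Let $1\le p<2$, $M>1$ and $0<\eta<1$. Let $\Lambda$ be an infinite set of even (odd) nonnegative integers, let $\chi$ be an even (odd) measurable function with values in $\{0,1,-1\}$, and put $\Omega=\{\chi\ne0\}$. There are $g\in\Pi_\Lambda$ and a measurable set $\Omega'=-\Omega'\subset\Omega$ such that*
$$\mu(\Omega')\le\frac{1+\eta}M\mu(\Omega),\qquad\|\chi-g-M\chi\mathbf 1_{\Omega'}\|_p\le\eta.$$

*Proof.* We may assume $\mu(\Omega)>0$. Put $L=2/\eta$. For a Lipschitz function $\psi\ge0$ on $\mathbb R$ define
$$I(\psi)=\inf_{g\in\Pi_\Lambda}\Big(\int_\Omega\psi(1-\chi g)^pd\mu+L^p\int_{\Omega^c}|g|^pd\mu\Big).\tag{5.1}$$
For $0<\kappa\le\frac14$ let
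$$a(\xi)=\kappa\min\{1,\operatorname{dist}(\xi,\mathbb R\setminus(0,M))\},\qquad\mathcal P\psi(\xi)=\big(\mathbf E\,\psi(\xi+a(\xi)Z)^p\big)^{1/p}.$$
By Minkowski's inequality, $\mathcal P\psi$ is again Lipschitz.

For $g\in\Pi_\Lambda$, the function $u=1-\chi g$ is even and bounded. Apply Lemma 3.4, along $l\in\Lambda$, with $h=a(u)\mathbf 1_\Omega$ and
$$\Psi(x,\xi)=\begin{cases}\psi(u(x)-\chi(x)\xi),&x\in\Omega,\\ L|g(x)+\xi|,&x\notin\Omega.\end{cases}$$
It gives
$$I(\psi)\le\int_\Omega(\mathcal P\psi)(u)^pd\mu+L^p\int_{\Omega^c}|g|^pd\mu.$$
Thus $I(\psi)\le I(\mathcal P\psi)$. Iterating, and then testing with $g=0$, we obtain
$$I(\psi)\le I(\mathcal P^k\psi)\le\mu(\Omega)\,\mathbf E\,\psi(\xi_k)^p,\tag{5.2}$$
where $\xi_0=1$ and $\xi_{k+1}=\xi_k+a(\xi_k)Z_{k+1}$.

The martingale $\xi_k$ stops when it leaves $(0,M)$. So $d_k=\operatorname{dist}(\xi_k,[0,M])$ does not exceed the largest of its first $k$ steps in absolute value, and
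$$\mathbf Ed_k^4\le3\kappa^2\sum_{j<k}\mathbf E\,a(\xi_j)^2=3\kappa^2\mathbf E(\xi_k-1)^2\le6\kappa^2(M^2+1+\mathbf Ed_k^4).$$
Hence $\mathbf Ed_k^4\le10\kappa^2(M^2+1)$ for all $k$. The martingale is therefore bounded in $L^4$, and converges almost surely and in $L^4$ to a variable $\xi_\infty$ of mean $1$. Since $\sum\mathbf E\,a(\xi_j)^2<\infty$, we have $a(\xi_\infty)=0$, that is, $\xi_\infty\notin(0,M)$ almost surely. It follows that $\xi^*=M\mathbf 1_{\{\xi_\infty\ge M\}}$ satisfies
$$\mathbf E|\xi_\infty-\xi^*|^4\le10\kappa^2(M^2+1).$$
In particular, the probability that $\xi^*=M$ tends to $1/M$ as $\kappa\to0$. Letting $k\to\infty$ and then $\kappa\to0$ in (5.2), we get
$$I(\psi)\le\mu(\Omega)\Big(\Big(1-\frac1M\Big)\psi(0)^p+\frac1M\psi(M)^p\Big).$$

Now take $\psi(\xi)=\min\{L|\xi|,\,1+L|\xi-M|\}$, so that $I(\psi)\le\mu(\Omega)/M$. Choose $g$ for which the expression in (5.1) is at most $(1+\eta)\mu(\Omega)/M$. With $u=1-\chi g$, put
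$$\Omega'=\{x\in\Omega:1+L|u(x)-M|<L|u(x)|\}.$$
We have $\chi-g=\chi u$ on $\Omega$, and $(1+b)^p\ge1+b^p$ for $b\ge0$. Therefore
$$\mu(\Omega')+L^p\|\chi-g-M\chi\mathbf 1_{\Omega'}\|_p^p\le\frac{1+\eta}M\mu(\Omega)\le2,$$
which gives both assertions. ∎

**Theorem 5.2.** *Let $q\ge2$, $1\le p<2$ and $0<\varepsilon<1$, and let $\phi\in L^p_{W_q}$ be admissible. For every $f\in L^p(S^q)$ there is $g$ in the $L^p$ closure of $\mathcal N_\phi$ such that*
$$\mu\{f\ne g\}\le\varepsilon\mu\{f\ne0\},\qquad\|f-g\|_p\le B\varepsilon^{1/p-1}\|f\|_p,\tag{5.3}$$
*with $B=4$. If $f$ is even or odd, any $B>1$ can be used. If $\hat\phi(0)=0$ and $f=1$, no $B<1$ can be used.*

*Proof.* First let $f\ne0$ be even or odd, let $B>1$, and let $\Lambda$ consist of the elements of $\Lambda_\phi$ with the parity of $f$. We claim that, for $r\in L^p(S^q)$ of this parity and $\theta,\eta\in(0,1)$, there are $P\in\Pi_\Lambda$ and $b$ of the same parity with
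$$\mu\{b\ne0\}\le\theta\mu\{r\ne0\},\qquad\|b\|_p\le(1+\eta)\theta^{1/p-1}\|r\|_p,\qquad\|r-P-b\|_p\le\eta.\tag{5.4}$$

Indeed, approximate $r$ within $\eta/2$ by a finite sum $r'=\sum c_i\chi_i$ with $|r'|\le|r|$ and $c_i>0$, where the $\chi_i$ are as in Lemma 5.1 and the sets $\Omega_i=\{\chi_i\ne0\}$ are disjoint. Apply that lemma to each $\chi_i$, with $M=(1+\eta)/\theta$ and a sufficiently small tolerance. It gives $g_i$ and $\Omega_i'$ with $\mu(\Omega_i')\le\theta\mu(\Omega_i)$. Put
$$P=\sum c_ig_i,\qquad b=M\sum c_i\chi_i\mathbf 1_{\Omega_i'}.$$
Then $\|b\|_p^p\le M^p\theta\|r\|_p^p$, and (5.4) follows.

Choose $0<\theta_1<\varepsilon$ with $\theta_1^{1/p-1}<B\varepsilon^{1/p-1}$. Choose $\theta_k>0$, $k\ge2$, with $\sum_{k\ge2}\theta_k\le(\varepsilon-\theta_1)\mu\{f\ne0\}$. Starting from $r_0=f$, apply (5.4) to $r_{k-1}$ with parameters $\theta_k,\eta_k$, and put $r_k=r_{k-1}-P_k-b_k$. If the numbers $\eta_k\to0$ are small enough, then
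$$\sum_{k\ge1}\|b_k\|_p\le(1+\eta_1)\theta_1^{1/p-1}\|f\|_p+2\sum_{k\ge2}\theta_k^{1/p-1}\eta_{k-1}\le B\varepsilon^{1/p-1}\|f\|_p.$$
Also $\sum_k\mu\{b_k\ne0\}\le\varepsilon\mu\{f\ne0\}$. Hence $g=f-\sum b_k$ satisfies (5.3). As $r_k\to0$, we have $g=\sum P_k\in L^p_\Lambda$, and Lemma 2.1 places $g$ in the closure of $\mathcal N_\phi$.

For general $f$, its even and odd parts have norm at most $\|f\|_p$, and each vanishes outside a set of measure at most $2\mu\{f\ne0\}$. Correct each part with $\varepsilon/4$ in place of $\varepsilon$ and with the constant $2\cdot4^{1/p-1}>1$. Adding the results gives (5.3) with $B=4$.

Finally, let $\hat\phi(0)=0$ and $f=1$. Every $g$ in the closure has mean zero. If $\mu\{g\ne1\}\le\varepsilon$, Hölder's inequality gives
$$1=\int(1-g)\,d\mu\le\varepsilon^{1-1/p}\|1-g\|_p.$$
So $B\ge1$ is necessary. ∎

The last theorem applies to the function $\phi_*$ of Remark 4.4, and shows that the range $p<2$ in Theorem 5.2 is exact.

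**Theorem 5.3.** *Let $q\ge2$, $2\le p<\infty$ and $\phi\in L^p_{W_q}$. Suppose that $\Lambda_\phi=\{l_1<l_2<\cdots\}$ with $l_{k+1}-l_k\to\infty$. Let $0<\varepsilon<1$ and $B>0$ be arbitrary. If $\delta$ is small enough and $f=\mathbf 1_{D_\delta}$, then no $g$ in the $L^p$ closure of $\mathcal N_\phi$ satisfies both*
$$\mu\{f\ne g\}\le\varepsilon\mu\{f\ne0\}\qquad\text{and}\qquad\|f-g\|_p\le B\|f\|_p.$$

*Proof.* Suppose that $g$ satisfies both, and put $m=\mu(D_\delta)$. Then $g=1$ on a part of $D_\delta$ of measure at least $(1-\varepsilon)m$. Moreover, $g$ vanishes outside a set of measure at most $2m$, and $\|g\|_p\le(1+B)m^{1/p}$. By Lemma 2.1, $g\in L^p_{\Lambda_\phi}\subset L^2_{\Lambda_\phi}$. Lemma 2.3 and Hölder's inequality now give
$$(1-\varepsilon)m\le\int_{D_\delta}g^2d\mu\le\gamma(\delta)(2m)^{1-2/p}\|g\|_p^2\le2\gamma(\delta)(1+B)^2m.$$
This is impossible for small $\delta$. ∎

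Theorem 5.3 concerns the uniform estimate (5.3). It leaves open whether, for $p\ge2$ and admissible $\phi$, each individual function can be corrected on a set of arbitrarily small measure when no such estimate is required.
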